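# Elementary Proofs of the Consistency and the Breakdown Point of PENSE

Claude

*Autonomous unpublished manuscript*

## Abstract

PENSE and PENSEM are the elastic net S- and MM-estimators of Cohen Freue, Kepplinger, Salibián-Barrera and Smucler. We give a short, self-contained proof of their consistency theorem. The setting is that of fixed predictors, $p/n\to0$, i.i.d. errors with a continuous symmetric unimodal density that is strictly peaked at zero, and a penalty term that vanishes asymptotically at the true coefficients. As in the original theorem, the estimation error is weighted by a measure of the conditioning of the design. The proof rounds the fitted values to finitely many error quantiles and counts the possible outcomes. This replaces both an empirical process maximal inequality and the consistency theory of unpenalized S-estimators. The argument gives almost sure convergence and does not need a differentiable loss. We also give a short proof of the breakdown bounds for PENSE with a fixed positive penalty level.

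# 1 Introduction

Regression problems in proteomics often combine many correlated predictors with a few unreliable observations. For such data, Cohen Freue et al. [1] added an elastic net penalty to a robust residual scale. They called the resulting estimator PENSE, and its refinement by an M-step PENSEM. Their theory consists of bounds on the breakdown point (Theorem 4.1 of [1]) and a consistency theorem for fixed designs with $p/n\to0$ (Theorem 4.2 of [1]). The consistency theorem is the deeper result and is our main subject, but we prove both.

The consistency proof in [1] depends on Lemmas 4.1, 4.2 and 5.2 of Smucler [2], and refers to the proof of Theorem 4.3 of [2] for its final step. Lemma 5.2 is a uniform law of large numbers, obtained from a maximal inequality for empirical processes. Lemma 4.1 is the consistency of the unpenalized S-scale. It is obtained by inserting Lemma 5.2 into the proof of Theorem 3 of Davies [3], who had assumed $(p\log n)/n\to0$. This chain is the only earlier proof of the theorem that we know. The related results of Smucler and Yohai [4] and Kepplinger [5] keep $p$ fixed.

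We use the fact that a fixed design has a nonrandom space of fitted values. After rounding to a fixed finite grid, this space contains only $e^{o(n)}$ vectors, so Hoeffding's inequality [6] applies to all of them at once. No symmetrization or chaining is needed. A single integration then gives an inequality, (7) below, that holds for every coefficient vector and every scale. The convergence of the scale, of PENSE and of PENSEM all follow from it deterministically.

The ingredients are classical, and our contribution is the shorter route through them. The quantile grid comes from the usual proof of the Glivenko–Cantelli theorem, and the counting recursion is Schläfli's (see Cover [7]). Combining pattern counts with exponential bounds goes back to Vapnik and Chervonenkis [8], and quantizing function values is standard in learning theory [9]. The study of the expected loss and the use of the design constant $\eta_n$ follow [2, 3]. We shorten that part by using monotonicity in the shift, which is the one-dimensional case of Anderson's inequality [10]. For the breakdown point, we compare the M-scale with order statistics as in Rousseeuw and Yohai [11], compare the estimator with the zero fit as in Alfons et al. [12], and use a special case of the outliers constructed in [1].

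Section 2 defines the estimators, Section 3 states the two theorems, and Section 4 concludes. The complete proofs are in the Technical Appendix (Section 5).

# 2 The PENSE and PENSEM estimators

A *bounded $\rho$-function* [13] is an even continuous function with $\rho(0)=0$ and $\rho(\infty)=1$ that is nondecreasing on $[0,\infty)$, and strictly increasing there until it reaches 1. In particular, $\rho(t)>0$ for $t\neq0$. Fix two such functions $\rho_c$ and $\rho_{c'}$, and constants $\delta\in(0,1)$ and $\alpha\in[0,1]$.

For $\theta=(\mu,\beta)\in\mathbb R\times\mathbb R^p$, $p\ge1$, let $r_i(\theta)=y_i-\mu-\mathbf x_i^\intercal\beta$. The M-scale of these residuals is

$$
\hat\sigma(\theta)=\inf\Big\{s>0:\ \frac1n\sum_{i=1}^n\rho_c\big(r_i(\theta)/s\big)\le\delta\Big\}. \tag{1}
$$

The average in (1) is continuous and nonincreasing in $s$. Hence it equals $\delta$ at $s=\hat\sigma(\theta)$ whenever $\hat\sigma(\theta)>0$, which is the usual estimating equation.

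Let $P_\alpha(\beta)=\frac12(1-\alpha)\|\beta\|_2^2+\alpha\|\beta\|_1$ and $\lambda_S,\lambda_M\ge0$. PENSE, $\hat\theta^{PS}$, and PENSEM, $\hat\theta^{PM}$, minimize respectively

$$
\mathcal L_{PS}(\theta)=\hat\sigma(\theta)^2+\frac{\lambda_S}{n}P_\alpha(\beta),
\qquad
\mathcal L_{PM}(\theta)=\frac1n\sum_{i=1}^n\rho_{c'}\Big(\frac{r_i(\theta)}{\hat\sigma_0}\Big)+\frac{\lambda_M}{n}P_\alpha(\beta). \tag{2}
$$

Write $\hat\sigma^{PS}=\hat\sigma(\hat\theta^{PS})$. The preliminary scale used in [1] is $\hat\sigma_0=q\hat\sigma^{PS}$. The correction $q$ equals 1 when the effective degrees of freedom are below $n/10$. These do not exceed the number of coefficients, so $q=1$ for all large $n$ if $p/n\to0$.

**Normalization.** The displayed objectives (2) and (6) of [1] have no factor $1/n$ in front of the penalty. The consistency proof there does divide the penalty by $n$ (see its display (17)), and this agrees with the convention of [4]. We follow the proof. The factor is irrelevant to the breakdown point, but the consistency statement is false without it, as Remark 3.3 shows.

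# 3 Properties

## 3.1 Breakdown Point

Given a sample $\mathbf Z$ of size $n$, let $\epsilon^*(\hat\theta;\mathbf Z)$ be the largest fraction $m/n$, $m\geq 0$, such that $\hat\theta$ stays bounded over all replacements of $m$ observations of $\mathbf Z$.

**Theorem 3.1** (Theorem 4.1 of [1]). *Fix $\lambda_S>0$, and let $m(\delta)$ be the largest integer strictly below $n\min(\delta,1-\delta)$. For every sample $\mathbf Z$ and every choice of minimizers,*

$$
\frac{m(\delta)}n\le\epsilon^*\big(\hat\theta^{PS};\mathbf Z\big)\le\delta .
$$

The proof is in Section 5.1. The condition $\lambda_S>0$ is implicit in [1], whose proof divides by $\alpha\lambda_S$. It cannot be dropped: without a penalty, a predictor that vanishes on the sample has an arbitrary coefficient. The ridge case $\alpha=0$ is included here.

## 3.2 Statistical Consistency

Consider the models

$$
y_i=\mathbf x_i^\intercal\beta_0+u_i,\qquad 1\le i\le n,
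$$

with nonrandom $\mathbf x_i\in\mathbb R^p$. The dimension, predictors, coefficients, errors and penalty levels may all depend on $n$. The errors live on one probability space, and for each $n$ they are i.i.d. with a fixed distribution function $F_0$. An intercept, if present, is now a coordinate of $\beta$ that is left out of $P_\alpha$, and we write $\beta$ in place of $\theta$.

For $0<\gamma<1$ and $n\ge1/\gamma$, the design constant of Davies [3] is

$$
\eta_n(\gamma)=\min_{\mathcal A\subset\{1,\dots,n\},\ \#\mathcal A=[n\gamma]}\ \min_{\|\mathbf b\|=1}\ \max_{i\in\mathcal A}|\mathbf x_i^\intercal\mathbf b| .
$$

We label the assumptions as in [1].

- **F0.** $F_0$ has a continuous even density $f_0$, nonincreasing on $[0,\infty)$ and strictly decreasing on some interval $[0,a]$, $a>0$.
- **B0.** $\lambda_SP_\alpha(\beta_0)/n\to0$.
- **B1.** $\lambda_MP_\alpha(\beta_0)/n\to0$.
- **X0.** $\liminf_n\eta_n(\gamma)>0$ for some $\gamma\in(0,1)$.

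In [1] it is also assumed that $f_0$ is absolutely continuous, and that the two $\rho$-functions are continuously differentiable and eventually constant. We do not need these conditions.

**Theorem 3.2** (Consistency; Theorem 4.2 of [1]). *Let $\rho_c,\rho_{c'}$ be bounded $\rho$-functions. Suppose that [F0] and [B0] hold and that $p/n\to0$. Let $s(F_0)$ be the unique positive solution of $\mathbb E_{F_0}\rho_c(u/s)=\delta$, and let $0<\gamma<1$.*

*i) Almost surely, $\hat\sigma^{PS}\to s(F_0)$ and $\eta_n(\gamma)\|\hat\beta^{PS}-\beta_0\|\to0$.*

*ii) Under [B1], almost surely $\eta_n(\gamma)\|\hat\beta^{PM}-\beta_0\|\to0$. This holds for the scale $\hat\sigma_0$ of Section 2, and for any other scale that converges almost surely to a constant in $(0,\infty)$.*

*Hence, if [X0] is added, the respective estimators are strongly consistent.*

The proof is in Section 5.2. Almost sure convergence implies the convergence in probability asserted in [1].

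**Remark 3.3.** Suppose the factors $1/n$ in front of the penalties in (2) were deleted, with [B0] and [B1] unchanged. Take $p=1$, no intercept, $x_i=(-1)^i$, $\beta_0=1$ and $\lambda_S=\lambda_M=\sqrt n$. Then [B0], [B1] and [X0] hold. Comparison with $\beta=0$ gives $\sqrt n\,P_\alpha(\hat\beta^{PS})\le\hat\sigma(0)^2=O_P(1)$ and $\sqrt n\,P_\alpha(\hat\beta^{PM})\le1$. Both estimators would therefore converge to 0 rather than to 1. In that parametrization, [B0] and [B1] must be read as $\lambda_SP_\alpha(\beta_0)\to0$ and $\lambda_MP_\alpha(\beta_0)\to0$.

# 4 Conclusions

The probabilistic content of Theorem 3.2 is a union bound over rounded fitted values. The condition $p/n\to0$ makes their number subexponential in $n$, whatever the design. Since the bound concerns indicator functions, it serves both losses and all scales at once.

The proof uses optimality only through the inequalities $\mathcal L_{PS}(\hat\beta^{PS})\le\mathcal L_{PS}(\beta_0)$ and $\mathcal L_{PM}(\hat\beta^{PM})\le\mathcal L_{PM}(\beta_0)$. Under the same assumptions, it therefore covers any numerical solutions that satisfy these inequalities. It also covers any nonnegative penalty that satisfies [B0] and [B1].

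# 5 Technical Appendix

## 5.1 Breakdown Point

**Lemma 5.1.** *There is a constant $A>0$, depending only on $n$, $\delta$ and $\rho_c$, such that for every sample, every $\theta$ and every $I\subset\{1,\dots,n\}$:*

*(a) if $\#I>n\delta$, then $\min_{i\in I}|r_i(\theta)|\le A\,\hat\sigma(\theta)$;*

*(b) if $n-\#I<n\delta$, then $\hat\sigma(\theta)\le A\max_{i\in I}|r_i(\theta)|$.*

*Proof.* Let $k$ be the smallest integer with $k>n\delta$, and $l$ the largest integer with $l<n\delta$. Take $A$ so large that $k\rho_c(A)>n\delta$ and $l+n\rho_c(1/A)\le n\delta$.

In case (a), every positive $s\le\min_I|r_i|/A$ gives $\sum_i\rho_c(r_i/s)\ge k\rho_c(A)>n\delta$. In case (b), every $s>A\max_I|r_i|$ gives $\sum_i\rho_c(r_i/s)\le l+n\rho_c(1/A)\le n\delta$. Both claims now follow from (1). □

*Proof of Theorem 3.1, lower bound.* Replace $m\le m(\delta)$ observations, and let $(\hat\mu,\hat\beta)$ be a minimizer for the new sample. The set $I$ of retained indices satisfies the hypotheses of both (a) and (b). Put $B=A\max_i|y_i|$, with the maximum taken over the original sample. By (b),

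$$
\hat\sigma(\hat\mu,\hat\beta)^2+\frac{\lambda_S}nP_\alpha(\hat\beta)\le\mathcal L_{PS}(0,\mathbf 0)\le B^2 .
$$

This bounds $\hat\beta$. By (a), some retained observation satisfies $|y_i-\hat\mu-\mathbf x_i^\intercal\hat\beta|\le AB$, which bounds $\hat\mu$. Neither bound depends on the replacements. □

*Proof of Theorem 3.1, upper bound.* Replace $m>n\delta$ observations by $(y,\mathbf x)=(N^2,N\mathbf e_1)$, where $\mathbf e_1$ is the first coordinate vector, and let $N\to\infty$. The parameter $(0,N\mathbf e_1)$ fits these points exactly, and its other residuals are $O(N)$. By (b) with $I=\{1,\dots,n\}$, its objective value is $O(N^2)$. Any minimizer $(\hat\mu,\hat\beta)$ therefore has scale $O(N)$. Applying (a) to the replaced points gives

$$
|N^2-\hat\mu-N\hat\beta_1|=O(N),
$$

so $(\hat\mu,\hat\beta)$ cannot stay bounded. □

## 5.2 Statistical Consistency

We use Hoeffding's inequality [6] in the following form. If $\bar Y$ is the average of $n$ independent $[0,1]$-valued variables and $\varepsilon>0$, then each of the events $\bar Y-\mathbb E\bar Y>\varepsilon$ and $\bar Y-\mathbb E\bar Y<-\varepsilon$ has probability at most $e^{-2n\varepsilon^2}$.

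**Lemma 5.2.** *If $F_0$ is continuous and $p/n\to0$, then almost surely*

$$
\Delta_n:=\sup_{\mathbf b\in\mathbb R^p,\ t\in\mathbb R}\Big|\frac1n\sum_{i=1}^n\big[\mathbf 1\{u_i\le\mathbf x_i^\intercal\mathbf b+t\}-F_0(\mathbf x_i^\intercal\mathbf b+t)\big]\Big|\to0 .
$$

*Proof.* *Counting.* Affine functions $\ell_1,\dots,\ell_N$ partition $\mathbb R^d$ into convex cells, according to which of the inequalities $\ell_j\ge0$ hold. Let $C(N,d)$ be the largest possible number of nonempty cells. If $\ell_N$ splits a cell of $\ell_1,\dots,\ell_{N-1}$, then $\{\ell_N=0\}$ is a hyperplane, and by convexity it meets that cell. Hence

$$
C(N,d)\le C(N-1,d)+C(N-1,d-1).
$$

Since $C(0,d)=C(N,0)=1$, induction gives

$$
C(N,d)\le(1+a)^Na^{-d}\qquad(0<a\le1). \tag{3}
$$

*Rounding.* Fix an integer $K\ge2$, and choose $-\infty=t_0<t_1<\dots<t_K=\infty$ with $F_0(t_j)=j/K$. For $\mathbf v\in[-\infty,\infty]^n$ put

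$$
D(\mathbf v)=\frac1n\sum_{i=1}^n\big[\mathbf 1\{u_i\le v_i\}-F_0(v_i)\big].
$$

Given $v_i=\mathbf x_i^\intercal\mathbf b+t$, let $v_i^-\le v_i<v_i^+$ be the two consecutive grid points around $v_i$. By monotonicity,

$$
D(\mathbf v^-)-1/K\le D(\mathbf v)\le D(\mathbf v^+)+1/K .
$$

The pair $(\mathbf v^-,\mathbf v^+)$ is determined by the $n(K-1)$ affine inequalities $\mathbf x_i^\intercal\mathbf b+t\ge t_j$, $0<j<K$, in $d=p+1$ variables. For large $n$ we may take $a=d/n$ in (3). The pair then ranges over a *nonrandom* set of size at most $(e^Kn/d)^d$, which is $e^{o(n)}$ because $d/n\to0$.

Apply Hoeffding's inequality with $\varepsilon=1/K$ to the upper tail of each $D(\mathbf v^+)$ and the lower tail of each $D(\mathbf v^-)$. It follows that $\Delta_n\le2/K$ outside an event of probability at most $2\exp\{o(n)-2n/K^2\}$. These probabilities are summable in $n$. The Borel–Cantelli lemma, applied for each $K$, completes the proof. □

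For a bounded $\rho$-function $\rho$ and $s>0$, define

$$
M_n(\beta,s)=\frac1n\sum_{i=1}^n\rho\Big(\frac{r_i(\beta)}s\Big),\qquad
R(v,s)=\mathbb E_{F_0}\,\rho\Big(\frac{u-v}s\Big),\qquad
g(v,s)=R(v,s)-R(0,s).
$$

By dominated convergence, $R$ is continuous. Fix $\gamma\in(0,1)$, and write $e_n(\beta)=\eta_n(\gamma)\|\beta-\beta_0\|$.

**Lemma 5.3.** *Assume [F0]. Then $R(0,s)$ decreases strictly from 1 to 0 as $s$ runs over $(0,\infty)$. Moreover, $g(v,s)$ is a nondecreasing function of $|v|$ and is positive for $v\ne0$.*

*Proof.* On $(0,\infty)$, $d\rho$ is a probability measure without atoms that gives positive mass to every interval $(0,a)$. We have

$$
\rho(x/s)=1-\int_0^\infty\big[\mathbf 1\{x\le st\}-\mathbf 1\{x\le-st\}\big]\,d\rho(t), \tag{4}
$$

because the integrand is 0 for $t<|x|/s$ and 1 for $t>|x|/s$. Taking expectations at $x=u-v$ gives

$$
R(v,s)=1-\int_0^\infty\big[F_0(v+st)-F_0(v-st)\big]\,d\rho(t). \tag{5}
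$$

The integrand in (5) is nondecreasing in $s$ and even in $v$. For $v\ge0$, its derivative in $v$ is $f_0(v+st)-f_0(v-st)\le0$. This proves both weak monotonicity claims.

As $t\downarrow0$, the integrand divided by $t$ tends to $2sf_0(v)$. This limit is strictly increasing in $s$ when $v=0$, and is strictly smaller at $v\ne0$ than at $v=0$. Each of these two comparisons of integrands is therefore strict for all small $t$, and so remains strict after integration. The limits of $R(0,s)$ follow from dominated convergence. □

*Proof of Theorem 3.2.* Lemma 5.3 shows that $s(F_0)$ exists and is unique. Work on the event $\Delta_n\to0$. The rest of the argument is deterministic.

*The basic inequalities.* For any $\beta$, put $v_i=\mathbf x_i^\intercal(\beta-\beta_0)$, so that $r_i(\beta)=u_i-v_i$. Subtracting (5) from (4) and averaging over $i$ gives

$$
\Big|M_n(\beta,s)-\frac1n\sum_{i=1}^nR(v_i,s)\Big|\le2\Delta_n .
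$$

By the definition of $\eta_n$, every set of $[n\gamma]$ indices contains one with $|v_i|\ge e_n(\beta)$. Hence at least $(1-\gamma)n$ indices have this property. By Lemma 5.3, for all $\beta$ and all $s>0$,

$$
M_n(\beta_0,s)\le R(0,s)+2\Delta_n, \tag{6}
$$

$$
M_n(\beta,s)\ge R(0,s)+(1-\gamma)\,g\big(e_n(\beta),s\big)-2\Delta_n . \tag{7}
$$

*The scale.* Take $\rho=\rho_c$ and $0<a<s(F_0)<b$, so that $R(0,a)>\delta>R(0,b)$. For large $n$, (7) gives $M_n(\beta,a)>\delta$ for every $\beta$, and (6) gives $M_n(\beta_0,b)<\delta$. Therefore

$$
a^2\le(\hat\sigma^{PS})^2\le\mathcal L_{PS}(\beta_0)\le b^2+\lambda_SP_\alpha(\beta_0)/n .
$$

Since $a$ and $b$ are arbitrary, [B0] yields $\hat\sigma^{PS}\to s(F_0)$. The scale $\hat\sigma_0$ of Section 2 has the same limit. If another $\hat\sigma_0$ is used, restrict also to the event on which it converges to its stated limit.

*The coefficients.* Let $(\rho,\hat\beta,\hat s)$ stand for $(\rho_c,\hat\beta^{PS},\hat\sigma^{PS})$ in part (i), and for $(\rho_{c'},\hat\beta^{PM},\hat\sigma_0)$ in part (ii). In both cases $\hat s$ tends to some $s_*\in(0,\infty)$, and

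$$
M_n(\hat\beta,\hat s)\le R(0,\hat s)+o(1). \tag{8}
$$

For PENSE, (8) holds because its left side eventually equals $\delta$, while $R(0,\hat s)\to\delta$. For PENSEM, the left side is at most $M_n(\beta_0,\hat s)+\lambda_MP_\alpha(\beta_0)/n$, so (8) follows from (6) and [B1].

Together, (7) and (8) give $g(e_n(\hat\beta),\hat s)\to0$. If $e_n(\hat\beta)\ge\varepsilon>0$ along a subsequence, then along that subsequence

$$
g\big(e_n(\hat\beta),\hat s\big)\ge g(\varepsilon,\hat s)\to g(\varepsilon,s_*)>0,
$$

a contradiction. Hence $e_n(\hat\beta)\to0$, which proves (i) and (ii). Under [X0], choosing $\gamma$ with $\liminf_n\eta_n(\gamma)>0$ gives $\|\hat\beta-\beta_0\|\to0$. □
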